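\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\GK}{\mathcal{G}^{K(\alpha)}}
\newcommand{\GSI}{\mathcal{G}^{SI}}
\newcommand{\GEV}{\mathcal{G}^{EV}}
\newcommand{\GSC}{\mathcal{G}^{SC}}
\newcommand{\nPR}{\overline{PR}{}}
\newcommand{\nK}{\overline{K}{}}

\title{Feedback Centralities from Node Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wąs and Skibski characterized each of Seeley index, Eigenvector centrality, PageRank and Katz centrality by five axioms.
We show that one axiom, Node Combination, already yields the feedback equation: on out-regular graphs with a given out-degree and total node weight, a non-negative measure that satisfies it is a multiple of PageRank or of Seeley index.
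Throughout, two nodes of centrality zero are combined in equal proportions, a case left undefined in the original paper.
We deduce that, on the original domains, three axioms characterize Seeley index, three characterize Eigenvector centrality, and three characterize Katz centrality up to a constant factor.
Three axioms also characterize PageRank up to a factor, where the factor and the decay may depend on the total node weight.
We describe all measures that remain when the axioms prescribing values are removed, and we determine exactly which of the original axioms are redundant.
\end{abstract}

\section{Introduction}

Why should the importance of a node be a linear function of the importance of the nodes that point to it?
This is the premise of the four classic \emph{feedback centralities}: Seeley index \citep{Seeley}, Katz centrality \citep{Katz}, Eigenvector centrality \citep{Bonacich} and PageRank \citep{Page}.
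The axiomatic method seeks to derive such formulas from properties that can be judged separately in an application (see \citealp{BV}).

Most characterizations treat one or two of these measures.
\citet{PV}, \citet{AT} and \citet{SV} studied versions of Seeley index, and \citet{Kitti} studied Eigenvector centrality.
\citet{DZ} and \citet{WS18} treated Eigenvector and Katz centralities together.
For multigraphs, \citet{WS23} showed that five invariance axioms determine PageRank up to a constant factor.

The closest work to ours is that of \citet{WS21}, whose system covers all four measures.
To our knowledge, its characterizations have not been strengthened since.
Each of them has five axioms.
Three are common to all the measures: Locality, Edge Deletion and Node Combination.
The fourth describes the effect of scaling the edges at a node.
The fifth, a \emph{borderline} axiom, prescribes the values on cycles or at isolated nodes.
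These results do not tell which axiom is responsible for the recursion, or which measures are excluded only by the prescribed values.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
Centrality & \citet{WS21} & This paper & Determined\\
\hline
Seeley index & LOC, ED, NC, EM, CY & NC, EM, CY & exactly\\
Eigenvector & LOC, ED, NC, EC, CY & NC, EC, CY & exactly\\
PageRank & LOC, ED, NC, EM, BL & NC, EM, ED & up to a factor$^*$\\
Katz & LOC, ED, NC, EC, BL & NC, EC, ED & up to a constant factor
\end{tabular}
\caption{The old and the new characterizations; the axioms are stated in Section~\ref{sec:axioms}. In both, the decay of PageRank and of Katz centrality is a free parameter. $^*$The factor and the decay may depend on the total node weight.}
\label{tab}
\end{table}

In this paper, we answer both questions.
Node Combination says that merging two nodes adds their centralities and leaves the others unchanged, provided that their outgoing edges are mixed in proportion to these centralities.
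If both centralities are zero, we mix the edges equally.
We prove that this axiom alone forces the feedback equation on out-regular graphs with a given out-degree and total node weight.
Measures are non-negative, but we assume no locality, anonymity, linearity or continuity.
From this we obtain a complete classification without the borderline axioms, and the three-axiom characterizations of Table~\ref{tab}, each with independent axioms.
The results on Seeley index and Eigenvector centrality also hold for measures defined only on strongly connected graphs of positive total node weight.
The earlier proofs, which pass through disjoint unions, do not apply there.
Finally, we show that neither of these two measures extends to all graphs without violating Node Combination.

\section{Preliminaries}

We work in the model of \citet{WS21}.

\subsection{Graphs}

A \emph{graph} $G=(V,E,b,c)$ has a finite non-empty node set $V$, taken from a fixed infinite set, edges $E\subseteq V\times V$, node weights $b:V\to\mathbb{R}_{\ge0}$ and edge weights $c:E\to\mathbb{R}_{>0}$.
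We put $c(u,v)=0$ outside $E$, and write $b(U)$ and $c(u,U)$ for sums over $U\subseteq V$.
The \emph{total weight} of $G$ is $\|G\|=b(V)$.
The \emph{out-degree} of $u$ is $\deg u=c(u,V)$, and $u$ is a \emph{sink} if $\deg u=0$.
Let $p(u,v)=c(u,v)/\deg u$, with $p(u,v)=0$ if $u$ is a sink.
The matrices with entries $c(u,v)$ and $p(u,v)$ are denoted by $C$ and $P$, and $\lambda(G)$ is the spectral radius of $C$.

If a walk of positive length leads from $u$ to $v$, then $v$ is a \emph{successor} of $u$ and $u$ is a \emph{predecessor} of $v$.
We write $S(u)$ for the set of successors of $u$.
A set of nodes is \emph{closed} if no edge leaves it.
A graph or a set of nodes is \emph{$d$-regular} if all its nodes have out-degree $d>0$, and \emph{out-regular} if this holds for some $d$.
A graph is \emph{strongly connected} if $S(u)=V$ for all $u$.
If, moreover, each node has just one outgoing edge, it is a \emph{cycle}.
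The disjoint union $G+G'$ is called a \emph{sum}.

A \emph{domain} is one of the following classes:
\begin{itemize}
\item $\GK$, for $\alpha\ge0$: graphs with $\alpha\lambda(G)<1$. Thus $\G=\G^{K(0)}$ contains all graphs.
\item $\GSI$: sums of strongly connected graphs, which we call \emph{components}.
\item $\GEV$: graphs in $\GSI$ whose components have the same spectral radius.
\item $\GSC$: strongly connected graphs with $\|G\|>0$.
\end{itemize}
We call the last three domains \emph{recurrent}.
All domains except $\GSC$ appear in \citet{WS21}.

\subsection{Feedback centralities}

A \emph{centrality measure} $F$ assigns to each graph of its domain a non-negative row vector $F(G)=(F_v(G))_{v\in V}$.
We write $F_U=\sum_{v\in U}F_v$ and omit $G$ when it is clear.
\emph{PageRank} with decay $a\in[0,1)$ and \emph{Katz centrality} with decay $a\ge0$, where $a\lambda(G)<1$, are
\[
PR^a(G)=\sum_{t\ge0}b\,(aP)^t,\qquad K^a(G)=\sum_{t\ge0}b\,(aC)^t .
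\]
They are the unique solutions of $f=b+afP$ and $f=b+afC$, respectively.
\emph{Seeley index} on $\GSI$ and \emph{Eigenvector centrality} on $\GEV$ are
\[
SI(G)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T}bP^t,\qquad
EV(G)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T}b\,\bigl(C/\lambda(G)\bigr)^t .
\]
An irreducible Markov chain has a unique stationary distribution.
Hence $SI(G)$ is the only solution of $f=fP$ whose sum over each component $U$ is $b(U)$.

We arrange these measures in two families indexed by $a\in[0,1]$:
\[
\nPR^a=\begin{cases}(1-a)\,PR^a&\text{if }a<1,\\ SI&\text{if }a=1,\end{cases}
\qquad
\nK^a=\begin{cases}(1-a)\,K^{a/\lambda(G)}&\text{if }a<1,\\ EV&\text{if }a=1.\end{cases}
\]
The two families agree on the out-regular graphs of $\GEV$, where $P=C/\lambda(G)$.

\section{Axioms}\label{sec:axioms}

All seven axioms are taken from \citet{WS21}.
As in that paper, an axiom is imposed only when every graph that it mentions lies in the domain.

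Let $u\ne w$ be nodes of $G$, and let
\[
\theta=\frac{F_u(G)}{F_u(G)+F_w(G)},\qquad\text{with }\theta=\tfrac12\text{ if }F_u(G)=F_w(G)=0 .
\]
To \emph{combine $u$ into $w$}, multiply the weights of the edges leaving $u$ by $\theta$ and of those leaving $w$ by $1-\theta$, and discard edges of weight zero.
Then identify $u$ with $w$, adding the two node weights and the weights of parallel edges.
The new node is called $w$, and the new graph is $G_{u\to w}$.

\begin{quote}
\textbf{Node Combination (NC):} If $u$, $w$ and all their successors have the same out-degree, then $F_w(G_{u\to w})=F_u(G)+F_w(G)$, and $F_v(G_{u\to w})=F_v(G)$ for $v\notin\{u,w\}$.

\textbf{Locality (LOC):} $F_v(G+G')=F_v(G)$ for every node $v$ of $G$.

\textbf{Edge Deletion (ED):} Deleting an edge that leaves $u$ does not change $F_v$ for any $v\notin S(u)$.
\end{quote}

The original statement of NC makes no exception for two nodes of centrality zero, but its formula for $\theta$ then reads $0/0$.
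We use $\frac12$, the value it takes for any other two equal centralities.
Our proofs work for any choice in $(0,1)$, even one that depends on $G$, $u$ and $w$.
They do need the axiom to cover this case.
If NC were void there, the measure on $\GSI$ equal to $SI$ on strongly connected graphs and to zero elsewhere would be a counterexample to Theorem~\ref{thm:si}.
For strictly positive measures on $\GSC$ the case never arises, so Theorems~\ref{thm:nc}--\ref{thm:ev} apply to them under either reading.

For $h:V\to\mathbb{R}_{>0}$, the \emph{rescaled} graph $G^h$ has weights
\[
b^h(v)=h_v\,b(v),\qquad c^h(u,v)=c(u,v)\,h_v/h_u .
\]
Rescaling preserves $\lambda(G)$ and membership in each domain.

\begin{quote}
\textbf{Edge Multiplication (EM):} Multiplying the weights of all edges that leave one node by a positive constant does not change $F$.

\textbf{Edge Compensation (EC):} $F_v(G^h)=h_vF_v(G)$ for all $h$ and $v$.
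\end{quote}

The original EC has $h$ different from $1$ at a single node.
Applying it to one node after another gives the form above.
The two remaining axioms are the borderline ones.

\begin{quote}
\textbf{Baseline (BL):} $F_v(G)=b(v)$ if $v$ has no incident edges.

\textbf{Cycle (CY):} $F_v(G)=\|G\|/|V|$ if $G$ is an out-regular cycle.
\end{quote}

\section{Main results}

In this section we state the results and outline the arguments.
Complete proofs are in the appendix.
In all statements, NC is understood as in Section~\ref{sec:axioms}, including the case of two zero centralities.

\begin{theorem}\label{thm:nc}
Let $F$ be a centrality measure that satisfies NC on one of the domains.
For all $d>0$ and $B\ge0$ there are $\mu\ge0$ and $a\in[0,1]$ such that
\[
F(G)=\mu\,\nPR^a(G)
\]
for every $d$-regular graph $G$ of the domain with $\|G\|=B$.
On $\GK$, this holds with $a<1$.
\end{theorem}

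Regularity cannot be dropped, since on $\GSC$ the axiom mentions no other graphs.

The proof has three steps.
First, we consider graphs in which all nodes have the same outgoing edges.
There NC reduces to Cauchy's equation, which supplies $\mu$ and $a$ (Lemma~\ref{lem:flat}).
This is the standard argument by which immunity to merging and splitting forces a division rule to be proportional; see \citet{JMS} for vector-valued claims.
We then define the \emph{defect} of a node as the error in the equation $F=(1-a)\mu b+aFP$ at that node.
Defects sum to zero, and they add when nodes are combined.

Second, we show that the defects vanish in all two-node graphs close to the one with equal node weights and four equal edges (Lemma~\ref{lem:open}).
Each of them is obtained from a four-node graph in which a symmetry and the first step determine $F$.

Third, we take any graph and a node $v$, and split every node into $2N$ copies.
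We combine half of the copies of each node, together with one extra copy of $v$, into one node, and the remaining copies into another.
The first node has $1/(2N)$ times the defect of $v$.
For large $N$, the second step shows that this number is exactly zero (Lemma~\ref{lem:main}).

Next, we turn to Seeley index and Eigenvector centrality.

\begin{theorem}\label{thm:si}
A centrality measure on $\GSI$ or on $\GSC$ satisfies NC and EM if and only if $F(G)=\mu\,\nPR^a(G)$, where $\mu\ge0$ and $a\in[0,1]$ depend only on $\|G\|$.
It satisfies NC, EM and CY if and only if it is Seeley index.
\end{theorem}

\begin{theorem}\label{thm:ev}
A centrality measure on $\GEV$ or on $\GSC$ satisfies NC and EC if and only if $F(G)=\mu\,\nK^a(G)$, where $\mu\ge0$ and $a\in[0,1]$ depend only on $\lambda(G)$.
It satisfies NC, EC and CY if and only if it is Eigenvector centrality.
\end{theorem}

Thus, on these domains, two axioms leave only the four classic measures, with varying scale and decay.
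Both theorems follow from Theorem~\ref{thm:nc} by the reductions to out-regular graphs used by \citet{WS21}.

For PageRank and Katz centrality the domain contains graphs with sinks, and ED is needed.

\begin{theorem}\label{thm:pr}
A centrality measure on $\G$ satisfies NC, EM and ED if and only if $F(G)=\beta\,PR^a(G)$, where $\beta\ge0$ and $a\in[0,1)$ depend only on $\|G\|$.
Such a measure satisfies LOC if and only if $\beta$ and $a$ can be chosen constant, and it satisfies BL if and only if $\beta$ can be chosen equal to $1$.
\end{theorem}

\begin{theorem}\label{thm:katz}
A centrality measure on $\GK$ satisfies NC, EC and ED if and only if $F=\beta K^a$ for constants $\beta\ge0$ and $a\in[0,\alpha]$.
Such a measure satisfies BL if and only if $\beta=1$.
\end{theorem}

Theorem~\ref{thm:katz} is the harder of the two, because rescaling cannot make every graph out-regular.
For this reason we prove the feedback equation more generally, on an out-regular closed set that may receive edges from the rest of the graph.

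Theorems~\ref{thm:si}--\ref{thm:katz} contain the four characterizations of \citet{WS21}.
No further axiom can be removed from them.

\begin{proposition}\label{prop:min}
Let $\alpha>0$.
Each of the four triples of axioms in Theorems~\ref{thm:si}--\ref{thm:katz} is independent.
Moreover, a subset of one of the five-axiom lists in Table~\ref{tab} characterizes the same measures as the whole list if and only if it contains:
\begin{itemize}
\item NC, EM and CY, for Seeley index on $\GSI$;
\item NC, EC and CY, for Eigenvector centrality on $\GEV$;
\item all five axioms, for PageRank on $\G$;
\item NC, EC, ED and BL, for Katz centrality on $\GK$.
\end{itemize}
\end{proposition}

Finally, the bound $a<1$ in Theorem~\ref{thm:nc} explains why two of the measures need a restricted domain.

\begin{corollary}\label{cor:imp}
No centrality measure on $\G$ satisfies both NC and CY.
In particular, no extension of Seeley index or of Eigenvector centrality to all graphs satisfies NC.
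\end{corollary}

\section{Conclusions}

On out-regular graphs, the linear recursion behind feedback centralities follows from Node Combination alone.
The other axioms carry it to the remaining graphs and restrict its parameters.

Two questions remain open.
The first is which measures satisfy the stronger form of NC in which only the two combined nodes must have equal out-degrees, when neither EM nor EC is assumed.
The second is whether a similar result holds for undirected graphs, a class that combining does not preserve.

\appendix
\section{Proofs}

Section~\ref{sec:verify} checks that our measures satisfy the axioms.
Section~\ref{sec:nc} derives the feedback equation from NC.
Sections~\ref{sec:siev} and~\ref{sec:prkatz} prove the four characterizations, and Section~\ref{sec:min} proves their minimality.

\subsection{Verification of the axioms}\label{sec:verify}

Let $G'=G_{u\to w}$, where $\deg u=\deg w$, and let $\pi$ send $u$ to $w$ and fix the other nodes.
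The out-degree of $\pi(i)$ in $G'$ equals that of $i$ in $G$.
Put $f=F(G)$ and $f'_s=\sum_{\pi(i)=s}f_i$.
We have $\theta f'_w=f_u$ and $(1-\theta)f'_w=f_w$, also when both values are zero.
Hence the edge weights $c'$ of $G'$ satisfy
\begin{equation}\label{eq:flow}
f'_s\,c'(s,t)=\sum_{\pi(i)=s,\ \pi(j)=t}f_i\,c(i,j).
\end{equation}
Consequently, for any constant $\beta$ and any function $g$, if $f$ solves
\begin{equation}\label{eq:general}
f_v=\beta\,b(v)+\sum_{s}g(\deg s)\,f_s\,c(s,v)\qquad\text{for all }v
\end{equation}
in $G$, then $f'$ solves the same system in $G'$.

\begin{lemma}\label{lem:verify}
The measures described in the first sentence of each of Theorems~\ref{thm:si}--\ref{thm:katz} satisfy the axioms listed in that sentence.
\end{lemma}

\begin{proof}
The operations in NC, EM and ED preserve $\|G\|$, and rescaling preserves $\lambda(G)$.
When NC applies in $\GEV$ or $\GSC$, both $G$ and $G'$ have a $d$-regular component with $d=\deg u$, so $\lambda(G)=\lambda(G')=d$.
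We may therefore treat the parameters as constants.
A constant non-negative factor preserves these four axioms, so it suffices to consider $PR^a$, $K^a$, $SI$ and $EV$.

The operation in EM leaves $P$ unchanged, which gives EM for $PR^a$ and $SI$.
The identity $b^h(C^h)^t=bC^t\operatorname{diag}(h)$ gives EC for $K^a$ and $EV$.
If $v\notin S(u)$, then no walk ending in $v$ uses an edge that leaves $u$.
This gives ED for $PR^a$ and $K^a$.

The measures $PR^a$ and $K^a$ satisfy NC because each is the unique solution of a system of the form~\eqref{eq:general}.
For $f=SI(G)$, the same observation shows that $f'$ is stationary in $G'$.
On a component of $G$ of positive weight, $f$ is positive.
Such a component loses no edge, so $\pi$ maps it into a single component of $G'$.
On all other components of $G$, both $f$ and $b$ vanish.
Thus the sum of $f'$ over each component of $G'$ equals the weight of that component, and $f'=SI(G')$.

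Finally, when NC applies to $EV$, the union of the components of $u$ and $w$ is out-regular.
On this union $EV=SI$, both before and after the combination, and the other components are unaffected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nc}}\label{sec:nc}

In this section $F$ satisfies NC on a fixed domain.
Lemmas~\ref{lem:basic}--\ref{lem:open} determine $F$ on special graphs, Lemma~\ref{lem:main} gives the feedback equation, and Lemma~\ref{lem:less} bounds the decay.

Fix a graph of the domain and a non-empty closed $d$-regular set in it.
Let $X$ be the set of the remaining nodes.
\emph{If the domain is recurrent, we assume that $X=\emptyset$.}
The \emph{input} of a node $v\notin X$ is the vector
\[
y_v=\bigl(b(v),\,(c(x,v))_{x\in X}\bigr).
\]
Let $y$ be the sum of all inputs, and let $R=\{z:0\le z\le y\}$, with coordinatewise inequalities.

A \emph{variant} is a graph of the domain that has the same node and edge weights inside $X$, and whose other nodes form a non-empty closed $d$-regular set $W$ with inputs summing to $y$.
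A variant is thus specified by its inputs and by the stochastic matrix $p$ on $W$.
For $\GK$, every such specification gives a graph of the domain, because $C$ is block triangular and its block on $W$ has spectral radius $d$.
For $\GSI$ and $\GEV$, the graph must be a sum of strongly connected graphs, and for $\GSC$ it must be strongly connected.

Any two nodes of $W$ meet the degree condition of NC.
We call their combination \emph{admissible} if the result lies in the domain.
The result is then a variant, and NC applies.
A combination is admissible in each of the following cases:
\begin{enumerate}
\item[(i)] the domain is $\GK$;
\item[(ii)] the two centralities are both positive or both zero;
\item[(iii)] the two nodes have edges to the same set of nodes.
\end{enumerate}
Indeed, in (ii) and (iii) the edges of the new graph are exactly the images of the old edges.
Hence the image of each component is strongly connected, and at most two components are joined.

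To \emph{split} $v\in W$ into $k$ copies, give each copy the row of $v$ in $p$, and divide the input and the column of $v$ equally among the copies.
The result is a variant.
Combining the copies is admissible by (iii) and restores the original graph.

\begin{lemma}\label{lem:basic}
An isomorphism between variants that fixes every node of $X$ preserves $F$.
The values $F_x$ for $x\in X$, and the sum $m=F_W$, are the same in all variants.
\end{lemma}

\begin{proof}
Split $v\in W$ into two copies named $v$ and $v'$, where $v'$ is an unused name.
Combining $v'$ into $v$ gives the original graph.
Combining $v$ into $v'$ gives that graph with $v$ renamed to $v'$.
By NC, corresponding nodes of the two graphs have equal centralities.
Every isomorphism that fixes $X$ pointwise is a composition of such renamings.

Next, use (ii) to combine all nodes of $W$ of positive centrality into one node, and all those of centrality zero into one node.
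If two nodes remain, combine them.
This is admissible, since it turns $W$ into a single node with a loop.
The final graph is the same for all variants, up to the name of that node.
By NC, the process preserves each $F_x$ and $F_W$.
\end{proof}

We use Cauchy's theorem in the following form: a non-negative additive function on an interval $(0,r)$ or $[0,r]$ is linear.
Indeed, it is monotone and commutes with multiplication by positive rationals.
By applying this to each coordinate, a non-negative additive function on $R$ is linear too.

A variant is \emph{flat} if there are numbers $t_v>0$ such that $p(u,v)=t_v$ for all $u,v\in W$.

\begin{lemma}\label{lem:flat}
There are a linear function $L:R\to\mathbb{R}_{\ge0}$ and $a\in[0,1]$, with $a=0$ if $m=0$, such that $L(y)=(1-a)m$ and
\[
F_v=L(y_v)+a\,m\,t_v\qquad\text{for all }v\in W
\]
in every flat variant.
\end{lemma}

\begin{proof}
For $z\in R$ and $t\in(0,1)$, let $\varphi(z,t)$ be the centrality of a node with $y_v=z$ and $t_v=t$ in a flat variant with $|W|=2$.
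It is well defined by Lemma~\ref{lem:basic}.
Combining two nodes of a flat variant is admissible by (iii).
It preserves flatness and adds their pairs $(y_v,t_v)$.
By combining all nodes of $W$ other than $v$, we get $F_v=\varphi(y_v,t_v)$ whenever $|W|\ge2$.
Applying NC to flat variants with $|W|=3$ now gives
\[
\varphi(z+z',t+t')=\varphi(z,t)+\varphi(z',t')\qquad\text{if }z+z'\in R\text{ and }t+t'<1 .
\]
Taking $z=z'=0$ shows that $\varphi(0,t)=kt$ for some $k\ge0$.
Taking $z'=0$ shows that $L(z)=\varphi(z,t)-kt$ does not depend on $t$.
The function $L$ is additive, and letting $t\to0$ shows that it is non-negative.
Hence it is linear.
Summing over $W$ when $|W|=2$ gives $L(y)+k=m$, which also covers the case $|W|=1$.
Put $a=k/m$ if $m>0$, and $a=0$ otherwise.
\end{proof}

\begin{lemma}\label{lem:loops}
There is a linear function $M:R\to\mathbb{R}_{\ge0}$ with $M(y)=m$ such that:
\begin{enumerate}
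\item[(a)] if $p$ is the identity matrix on $W$, then $F_v=M(y_v)$ for all $v\in W$;
\item[(b)] if the domain is recurrent, then $F_U=M(b(U))$ for every union $U$ of components of a variant.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\GSC$, each variant has one component and $y$ is a positive number, so $M(z)=mz/y$ works.

In the other domains, let $M(z)$ be the centrality of a node with input $z$ when $|W|=2$ and $p$ is the identity.
Combining nodes preserves the identity matrix.
As in the previous proof, $F_v=M(y_v)$ whenever $|W|\ge2$, and the case $|W|=3$ shows that $M$ is additive.
So $M$ is linear and $M(y)=m$, which proves (a).
For (b), we may assume that $U$ and its complement are non-empty.
Reduce each of them to a single node with a loop, as in the proof of Lemma~\ref{lem:basic}, and apply (a).
\end{proof}

The \emph{defect} of a node $v\in W$ in a variant is
\[
\Delta_v=F_v-L(y_v)-a\sum_{u\in W}F_u\,p(u,v).
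\]
The defects sum to $m-L(y)-am=0$.
By NC and~\eqref{eq:flow}, an admissible combination adds the defects of the two combined nodes and preserves all the others.

Let $T(z,q_1,q_2)$ be the graph specified by $W=\{1,2\}$, $y_1=z$, $p(1,1)=q_1$ and $p(2,1)=q_2$.

\begin{lemma}\label{lem:open}
Suppose that $m>0$.
If $(z,q_1,q_2)\in R\times(0,1)^2$ is sufficiently close to $(y/2,\frac12,\frac12)$, then $\Delta_1=0$ in $T(z,q_1,q_2)$.
\end{lemma}

\begin{proof}
Define
\[
f=\frac{L(z)+amq_2}{1-a(q_1-q_2)},\qquad
t=\frac{fq_1+(m-f)q_2}{m},\qquad
\tau=\frac{4f(q_1-t)}{m}.
\]
Then $f=L(z)+amt$.
The triple $(f,t,\tau)$ is continuous at $(y/2,\frac12,\frac12)$, where it equals $(m/2,\frac12,0)$.
Consider the graph $H$ with $W=\{u_1,u_2,w_1,w_2\}$, with inputs
\[
y/4,\qquad y/4,\qquad z-y/4,\qquad 3y/4-z,
\]
and with the matrix, in the same order of nodes,
\[
p=\begin{pmatrix}
\frac14+\tau&\frac14-\tau&t-\frac14&\frac34-t\\[3pt]
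\frac14-\tau&\frac14+\tau&t-\frac14&\frac34-t\\[3pt]
\frac14&\frac14&t-\frac14&\frac34-t\\[3pt]
\frac14&\frac14&t-\frac14&\frac34-t
\end{pmatrix}.
\]
Close enough to $(y/2,\frac12,\frac12)$, the inputs are non-negative, all entries of $p$ are positive, and $0<f<m$.
So $H$ is a variant, and all combinations below are admissible by (iii).

Exchanging $u_1$ and $u_2$ is an automorphism of $H$, so $F_{u_1}=F_{u_2}$ by Lemma~\ref{lem:basic}.
Combining these two nodes gives a flat variant.
Lemma~\ref{lem:flat} therefore yields
\[
F_{u_1}=F_{u_2}=\frac m4,\qquad
F_{w_1}=L\Bigl(z-\frac y4\Bigr)+am\Bigl(t-\frac14\Bigr)=f-\frac m4 .
\]

Now start again from $H$.
Combine $w_1$ into $u_1$ and $w_2$ into $u_2$, and call the new nodes $1$ and $2$.
Their centralities are $f$ and $m-f$, and $y_1=z$.
In $H$, the share sent to $\{u_1,w_1\}$ is $t+\tau$ from $u_1$, $t-\tau$ from $u_2$, and $t$ from each of $w_1$ and $w_2$.
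By~\eqref{eq:flow}, the new matrix satisfies
\begin{align*}
f\,p(1,1)&=ft+m\tau/4=fq_1,\\
(m-f)\,p(2,1)&=(m-f)t-m\tau/4=mt-fq_1=(m-f)q_2 .
\end{align*}
Hence the new graph is $T(z,q_1,q_2)$, and in it $\Delta_1=f-L(z)-amt=0$.
\end{proof}

\begin{lemma}\label{lem:main}
In every variant and for every $v\in W$,
\[
F_v=L(y_v)+a\sum_{u\in W}F_u\,p(u,v).
\]
\end{lemma}

\begin{proof}
If $m=0$, then $F$ vanishes on $W$ and $L$ vanishes on $R$.
So let $m>0$, fix a variant, and let $Z=\{u\in W:F_u=0\}$.

Suppose first that the domain is recurrent and that $Z$ is a non-empty union of components.
Lemma~\ref{lem:loops}(b) gives $b(Z)=0$, so the defects vanish on $Z$.
Combine $Z$ into one node, and then combine this node into any node outside $Z$.
The effect is to delete $Z$.
These steps are admissible and preserve the other defects.
Thus, in a recurrent domain, we may assume that $Z$ is empty or is not a union of components.
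In the latter case there are edges in both directions between $Z$ and $W\setminus Z$.

Fix $v\in W$ and $N\ge2$, and split every node of $W$ into $2N$ copies.
By Lemma~\ref{lem:basic}, the copies of a node $u$ have equal centralities and equal defects.
Since combining them restores the graph, these values are $F_u/(2N)$ and $\Delta_u/(2N)$.
Let $A_1$ consist of $N+1$ copies of $v$ and $N$ copies of every other node of $W$.
Let $A_2$ consist of the remaining copies.

We claim that admissible combinations reduce each $A_i$ to a single node.
By (i) and (ii), this needs checking only when the domain is recurrent and $Z\ne\emptyset$.
In that case, use (ii) to reduce $A_i$ to a node $s_i$ of positive centrality and a node $o_i$ of centrality zero.
Both sets contain a copy of every node.
Hence each of $s_1,s_2$ is joined in both directions to each of $o_1,o_2$.
After we combine $o_1$ into $s_1$, the node $o_2$ is still joined in both directions to $s_1$ and $s_2$, and there is an edge $(s_2,s_1)$.
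After we combine $o_2$ into $s_2$, this edge remains and there is an edge $(s_1,s_2)$.
Both graphs are strongly connected, which proves the claim.

The resulting graph is $T(z,q_1,q_2)$ with $z=y/2+y_v/(2N)$.
Every copy of $u$ sends the share $\frac12+p(u,v)/(2N)$ to $A_1$.
The numbers $q_1$ and $q_2$ are weighted averages of these shares, so they lie in $[\frac12,\frac12+\frac1{2N}]$.
For $N$ large enough, Lemma~\ref{lem:open} applies and gives
\[
0=\Delta_1=\frac12\sum_{u\in W}\Delta_u+\frac{\Delta_v}{2N}=\frac{\Delta_v}{2N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:less}
If the domain is $\GK$, then $a<1$.
\end{lemma}

\begin{proof}
Suppose that $a=1$.
Then $m>0$ and $L$ vanishes on $R$.
Take the variant with $W=\{u,v,w\}$, all inputs equal to $y/3$, and $p(u,v)=p(v,v)=p(w,w)=1$.
Lemma~\ref{lem:main} gives $F_u=0$.
Combining $u$ into $v$ produces the identity matrix, so $F_w=M(y/3)=m/3$ by Lemma~\ref{lem:loops}(a).
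Combining $u$ into $w$ instead has $\theta=0$, so it also produces the identity matrix.
This gives $F_u+F_w=M(2y/3)=2m/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Take $X=\emptyset$ and $y=B$.
The variants are then exactly the $d$-regular graphs of the domain with total weight $B$; if there are none, there is nothing to prove.
Write $M(z)=\mu z$ with $\mu\ge0$.
Then $m=\mu B$ and $L(z)=(1-a)\mu z$ on $[0,B]$, so Lemma~\ref{lem:main} reads
\[
F=(1-a)\mu\,b+aFP .
\]
If $a<1$, then $F=\mu(1-a)PR^a$.
If $a=1$, then the domain is recurrent by Lemma~\ref{lem:less}.
In this case $F=FP$, and $F_U=\mu\,b(U)$ for each component $U$ by Lemma~\ref{lem:loops}(b).
Hence $F=\mu\,SI$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:si} and~\ref{thm:ev} and Corollary~\ref{cor:imp}}\label{sec:siev}

By Lemma~\ref{lem:verify}, it remains to derive the formulas from the axioms and to examine CY.

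\begin{proof}[Proof of Theorems~\ref{thm:si} and~\ref{thm:ev}]
Let $F$ satisfy NC and EM.
Dividing each edge weight $c(u,v)$ by $\deg u$ makes the graph $1$-regular and changes none of $F$, $b$ and $P$.
Theorem~\ref{thm:nc} with $d=1$ gives the formula in Theorem~\ref{thm:si}.

Let $F$ satisfy NC and EC.
With constant $h$, EC says that multiplying $b$ by a positive number multiplies $F$ by that number.
So the parameters given by Theorem~\ref{thm:nc} for $(d,1)$ serve for $(d,B)$ whenever $B>0$.
They also serve for $B=0$, where both sides vanish.
Given $G$, put $\lambda=\lambda(G)$.
The Perron--Frobenius theorem, applied to each component, gives a positive column vector $h$ with $Ch=\lambda h$.
Then $G^h$ is $\lambda$-regular.
With the parameters for $d=\lambda$, we obtain
\[
h_vF_v(G)=F_v(G^h)=\mu\,\nPR^a_v(G^h)=\mu\,\nK^a_v(G^h)=h_v\,\mu\,\nK^a_v(G).
\]
This is the formula in Theorem~\ref{thm:ev}.

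Both $SI$ and $EV$ satisfy CY, because the stationary distribution of a cycle is uniform.
Conversely, on the $d$-regular two-node cycle with node weights $B>0$ and $0$, we have
\begin{equation}\label{eq:cycle}
\mu\,\nPR^a=\mu\,\nK^a=\frac{\mu B}{1+a}\,(1,a).
\end{equation}
CY requires both entries to equal $B/2$.
This forces $a=\mu=1$ for all $d$ and all $B>0$.
For $B=0$ the parameters are immaterial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:imp}]
On $\G$, Theorem~\ref{thm:nc} gives $a<1$ for $d=B=1$.
By~\eqref{eq:cycle}, CY fails.
Every extension of $SI$ or $EV$ satisfies CY, so it violates NC.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:pr} and~\ref{thm:katz}}\label{sec:prkatz}

Again, Lemma~\ref{lem:verify} gives one direction.
As in \citet{WS21}, we use ED to supply sinks with outgoing edges.
Let $G^+$ denote $G$ with an additional isolated node $o$ of weight zero.
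If $G$ has a sink, then NC applies to $o$ and this sink, and combining them gives $G$.
Thus
\begin{equation}\label{eq:sink}
\text{if $G$ has a sink and $F_o(G^+)=0$, then $F_v(G)=F_v(G^+)$ for all $v\in V$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
Let $F$ satisfy NC, EM and ED, and consider only graphs of a fixed total weight $B$.
By EM and Theorem~\ref{thm:nc} with $d=1$, there are $\beta\ge0$ and $a\in[0,1)$ such that $F=\beta PR^a$ on graphs without sinks.

Suppose that $G$ has a sink $s$.
Add an edge from every sink, including $s$, to $s$.
The new graph has no sinks, and $s$ is the only successor of each former sink.
By ED, deleting the new edges changes neither $F$ nor $PR^a$ outside $s$.
So $F_v(G)=\beta PR^a_v(G)$ for all $v\ne s$.
As $s$ was an arbitrary sink, $F=\beta PR^a$ on all graphs with at least two sinks.
This includes $G^+$, where it gives $F_o(G^+)=0$.
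By~\eqref{eq:sink}, $F(G)=\beta PR^a(G)$.

With constant parameters, LOC clearly holds.
Conversely, take a single edge $(u,v)$ with $b(u)=B>0$ and $b(v)=0$.
Its ends have centralities $\beta B$ and $\beta aB$.
Under LOC, these do not change when an isolated node of any weight is added.
So $\beta$ and $\beta a$ are constant on $B>0$.
The value of $a$ is immaterial if $\beta=0$, and both values are immaterial if $B=0$.
Finally, an isolated node $v$ has centrality $\beta\,b(v)$, which gives the statement on BL.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:katz}]
Let $F$ satisfy NC, EC and ED.
We first find the constants.

Let $d>0$ and $\alpha d<1$.
By Theorem~\ref{thm:nc} and EC with constant $h$, there are $\beta_d\ge0$ and $a_d\in[0,1/d)$ such that $F=\beta_dK^{a_d}$ on all $d$-regular graphs.
Take three nodes $u,v,w$ with weights $1,0,0$, edges $(u,v)$ and $(v,w)$ of weight $1$, and a loop of weight $d$ at $w$.
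Rescaling by $h=(1,d,d^2)$ makes this graph $d$-regular.
So, by EC, the original graph has $F_u=\beta_d$ and $F_v=\beta_da_d$.
By ED, these values do not change when the loop is deleted.
Hence they do not depend on $d$.
Put $\beta=\beta_d$, and put $a=a_d$ if $\beta>0$ and $a=0$ otherwise.
Since $ad<1$ whenever $\alpha d<1$, we have $a\le\alpha$.

Call a node $v$ of a graph \emph{good} if
\[
F_v=\beta\,b(v)+a\sum_uF_u\,c(u,v).
\]
All nodes of out-regular graphs are good.
By EC, a node is good in $G$ if and only if it is good in $G^h$.
We show that every node $v$ of every $G\in\GK$ is good.
Let $A$ consist of $v$ and its predecessors, and let $O=V\setminus A$.
The set $O$ is closed.
There are three cases.

\smallskip
(I) \emph{The node $v$ has a successor in $O$.}
Choose $d>\lambda(G)$ with $\alpha d<1$.
Delete all edges that start in $O$, and then add a loop of weight $d$ at each node of $O$.
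All graphs along the way have spectral radius at most $d$, so they lie in the domain.
By ED, the values of $F$ on $A$ do not change.
It therefore suffices to show that $v$ is good in the new graph.

Let $C_A$ be the block of $C$ on $A$, and let $r$ be the column vector $(c(u,O))_{u\in A}$.
Following the usual construction of a positive eigenvector of a reducible matrix \citep[Chapter~XIII]{Gant}, put $h=1$ on $O$ and
\[
h_A=\sum_{k\ge0}d^{-k-1}C_A^k\,r .
\]
The series converges because $d>\lambda(G)$.
Its sum is positive because every node of $A$ has a walk to $O$.
Since $C_Ah_A+r=d\,h_A$, rescaling by $h$ makes the new graph $d$-regular.
So $v$ is good.

\smallskip
(II) \emph{The node $v$ has successors, and all of them lie in $A$.}
Then $W=S(v)$ contains $v$, is closed, and induces a strongly connected graph.
Rescale by a positive right eigenvector of the block $C_W$, extended by $1$ outside $W$.
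We may thus assume that $W$ is $d$-regular for some $d>0$.

Apply Section~\ref{sec:nc} with $X=V\setminus W$.
Let $m$ and $L$ be as defined there, and write $a'$ for the constant from Lemma~\ref{lem:flat}.
By Lemma~\ref{lem:less}, $a'<1$.
By Lemma~\ref{lem:basic}, the values $F_x$ for $x\in X$ are common to all variants.
For $z=(z_0,(z_x)_{x\in X})\in R$, put
\[
L_0(z)=\beta z_0+a\sum_{x\in X}F_x\,z_x .
\]
Consider the variant whose nodes outside $X$ are $v_1,v_2,v_3$, with inputs $z,0,y-z$ and with
\[
p(v_1,v_2)=p(v_2,v_3)=p(v_3,v_3)=1 .
\]
By case (I), both $v_1$ and $v_2$ are good.
Comparing this with Lemma~\ref{lem:main}, we get
\[
L(z)=F_{v_1}=L_0(z),\qquad a'F_{v_1}=F_{v_2}=a\,d\,F_{v_1}.
\]
So $L=L_0$ on $R$.
If $m>0$, then the choice $z=y$ gives $F_{v_1}=(1-a')m>0$, and hence $a'=ad$.
If $m=0$, then $F$ vanishes on $W$.
In both cases, Lemma~\ref{lem:main} applied to $G$ gives
\[
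F_v=L_0(y_v)+a\sum_{u\in W}F_u\,c(u,v),
\]
which says that $v$ is good.

\smallskip
(III) \emph{The node $v$ is a sink.}
Add the edge $(v,o)$ to $G^+$.
This preserves the spectral radius, and by ED it affects only the centrality of $o$.
Case (I) now applies to $v$, so $v$ is good in $G^+$.
Adding the edge $(o,v)$ instead shows in the same way that $o$ is good in $G^+$, that is, $F_o(G^+)=0$.
By~\eqref{eq:sink}, $v$ is good in $G$.

\smallskip
Thus $F=\beta b+aFC$ in every graph of the domain.
As $a\lambda(G)\le\alpha\lambda(G)<1$, we conclude that $F=\beta K^a$.
An isolated node $v$ has centrality $\beta\,b(v)$, so BL is equivalent to $\beta=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:min}}\label{sec:min}

\begin{proof}
The listed subsets suffice by Theorems~\ref{thm:si}--\ref{thm:katz}.
For each axiom in such a subset, we give a measure that violates it and satisfies the other four axioms of the five-axiom list.
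This proves both claims.

We begin with Seeley index and Eigenvector centrality.
The measures below are computed separately in each component.
They therefore satisfy LOC, and they satisfy ED because $S(u)$ is the whole component of $u$.
Their restrictions serve for $\GSC$.
\begin{itemize}
\item \emph{Without NC.}
Use $SI$ (respectively $EV$) on components that are cycles, and $b$ on all other components.
This measure satisfies CY and EM (respectively EC).
It differs from $SI$ (respectively $EV$), so it violates NC by Theorems~\ref{thm:si} and~\ref{thm:ev}.
\item \emph{Without EM or EC.}
On $\GSI$, compute $EV$ separately in each component.
On $\GEV$, take $SI$.
Both measures satisfy CY, and both satisfy NC by the proof of Lemma~\ref{lem:verify}.
They differ on a two-node cycle with unequal edge weights and positive node weights.
So the first violates EM and the second violates EC.
\item \emph{Without CY.}
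Take $F(G)=b$, which equals both $\nPR^0$ and $\nK^0$.
\end{itemize}

We now turn to PageRank and Katz centrality.
\begin{itemize}
\item \emph{Without NC.}
Take $b+bP$ (respectively $b+bC$).
The axioms ED and EM (respectively EC) hold as in Lemma~\ref{lem:verify}, and LOC and BL are clear.
On a directed three-node path with unit edges and $b=(1,0,0)$, the measure equals $(1,1,0)$.
This is not of the form $\beta(1,a,a^2)$, so NC fails by Theorems~\ref{thm:pr} and~\ref{thm:katz}.
\item \emph{Without EM or EC.}
On $\G$, take $\sum_{t\ge0}bQ^t$, where $Q$ has entries $c(u,v)/(1+\deg u)$.
The row sums of $Q$ are less than $1$.
So this measure is the unique solution of~\eqref{eq:general} with $\beta=1$ and $g(d)=1/(1+d)$, and it satisfies NC.
It satisfies LOC, ED and BL for the same reasons as PageRank, and it violates EM on a single edge.
On $\GK$, take $PR^{1/2}$, which violates EC on a single edge.
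\item \emph{Without ED.}
Take $PR^{1/2}$ (respectively $K^\alpha$), and replace the value of each sink $v$ by $b(v)$.
This preserves LOC, BL and EM (respectively EC).
It also preserves NC.
Indeed, when two non-sinks are combined, $\theta$ is as before and the sinks keep their weights.
When two sinks are combined, $\theta$ is irrelevant and their weights add.
On the three-node path above, deleting the last edge changes the centrality of the middle node, so ED fails.
\item \emph{Without BL.}
Take $2PR^{1/2}$ (respectively $2K^\alpha$).
\item \emph{Without LOC, for PageRank.}
Take $PR^a$ with $a=\|G\|/(1+\|G\|)$, and apply Theorem~\ref{thm:pr}.\qedhere
\end{itemize}
\end{proof}

\end{document}
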